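# Adjusted Targets for Any Scaffold: Sharp Recall Guarantees for Semantic Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

Featurized-Decomposition Join (FDJ) lowers the cost of a semantic join by pruning record pairs with a CNF of threshold predicates. It tunes the thresholds on $k$ labeled matches, and guarantees recall $T$ by demanding a higher recall, the *adjusted target*, on this sample. Its guarantee allows at most $1/(1-T)$ clauses, forces the predicates of a clause to share one threshold, and relies on simulation. We remove all three limitations, giving explicit adjusted targets for every CNF with independently tuned thresholds. We also prove matching lower bounds. At high recall and large sample sizes, the smallest valid margin over $T$ is $(1+o(1))\sqrt{2(1-T)\mathcal C/k}$ as $\mathcal C\to\infty$, where $\mathcal C$ is an explicit function of $T$ and the clause widths. It equals $r$ for a conjunction of $r$ predicates, and $r\ln\frac{r}{1-T}$ for $r$ clauses of width two, or of width three. For long conjunctions at $T=0.9$, our margin is asymptotically **within 0.4% of optimal**.

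## 1 Introduction

In a semantic join, a large language model (LLM) decides which pairs of records match, for example which reports describe the same incident. Querying the LLM on all pairs is too expensive. Zeighami, Shankar and Parameswaran [1] proposed FDJ, which first prunes pairs with a formula such as "the dates are close, and either the locations or the names are close". Every predicate has a threshold, and FDJ searches over all threshold settings using a labeled sample. This search can overfit, so FDJ requires the sample recall to reach an adjusted target $T'>T$.

The main theorem of [1] (Theorem 6.1 there) gives a $T'$ that is safe for all thresholds simultaneously. However, it needs $r\le 1/(1-T)$ clauses and $k>1/(1-T)$ sampled matches, and removing these conditions is left open. Disjunctions are handled only by tying together the thresholds of each clause. Moreover, $T'$ comes from a Monte Carlo simulation that depends on the unknown number of matches, and the theorem does not say how large the margin $T'-T$ is. General learning bounds apply more widely but are loose. With $\varepsilon=1-T$, the VC bound of [8] gives a margin of order $\sqrt{\varepsilon r\ln(1/\varepsilon)/k}$ for conjunctions.

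In this paper, we give adjusted targets for every CNF and show that they are asymptotically optimal, including the leading constant.

**Contributions.**

- For conjunctions of any length, we bound the failure probability by twice a Gamma tail. This gives a margin of about $\sqrt{2\varepsilon r/k}$, with no logarithmic factor (Thm. 4.1).
- We extend the guarantee to arbitrary CNFs with a separate threshold for every predicate (Thm. 4.2).
- We determine the minimum margin up to a factor $1+o(1)$ at high recall, uniformly over sample sizes and clause widths, and up to a constant factor for all $T\ge1/2$ (Thm. 5.1).

## 2 Preliminaries

**Scaffolds.** Following [1], a *scaffold* is a CNF with $r$ clauses whose $l$-th predicate is $x_l\le\Theta_l$. Here $x$ is the vector of feature distances of a record pair, and $\Theta$ is a vector of free thresholds. The *width* of a clause is its number of predicates.

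**Recall.** A *dataset* $D$ is a real matrix with one column per predicate and one row for each of the $n$ true matches. The sample $S$ is a uniformly random set of $k$ rows. The *true recall* $\mathfrak R_D(\Theta)$ and the *observed recall* $\mathfrak R_S(\Theta)$ are the fractions of $D$ and $S$ that satisfy the formula. Given a target $T\in(0,1)$ and a failure probability $\delta\in(0,1)$, we write $\varepsilon=1-T$ and $\mu=k\varepsilon$.

**Problem Definition.** We study the minimum adjusted target problem of [1], with $n$ unknown.

**Definition 2.1.** Let
$$\mathrm{fail}_D(T')=\mathbb P\big(\exists\,\Theta:\ \mathfrak R_D(\Theta)<T\ \text{ and }\ \mathfrak R_S(\Theta)\ge T'\big).$$
We call $T'\in(T,1]$ *valid* if $\mathrm{fail}_D(T')\le\delta$ for every dataset with at least $k$ rows. The *minimum adjusted target* $T^*$ is the infimum of the valid targets, or $1$ if there are none.

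## 3 Overview

### 3.1 Terminology

Suppose the scaffold has $u$ *unit* clauses, of width one, and $q$ *wide* clauses, of widths $w_1,\dots,w_q\ge2$. Put $d_i=\lfloor w_i/2\rfloor$ and $W=\sum_iw_i$. The *complexity* of the scaffold is
$$\mathcal C=u+K,\qquad\text{where}\quad K=\sum_{i=1}^q d_i\ln\frac{W}{\varepsilon w_i}.$$
Since $d_i\ge w_i/3$, we have $K\ge\frac W3\ln\frac1\varepsilon$.

For $\beta\in[0,1]$, let
$$h(\beta)=\beta+(1-\beta)\ln(1-\beta)=\sum_{j\ge2}\frac{\beta^j}{j(j-1)},$$
so that $\beta^2/2\le h(\beta)\le\beta^2$. Let $\psi=h^{-1}$ on $[0,1]$, and $\psi(x)=1$ for $x>1$. Then $\psi$ is concave, $\min(1,\sqrt x)\le\psi(x)\le\sqrt{2x}$, and $\psi(x)\sim\sqrt{2x}$ as $x\to0$.

Let $Q_r(x)$ be the probability that a sum of $r$ independent $\mathrm{Exp}(1)$ variables is at least $x$. For $x\ge0$ it equals $e^{-x}\sum_{j<r}x^j/j!$. Define $g_r$ by $Q_r(g_r)=\delta/2$. The chi-square tail bound of [20] gives
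$$g_r\le r+\sqrt{2r\ln(2/\delta)}+\ln(2/\delta).\tag{1}$$

### 3.2 Challenges and Roadmap

**Challenges.** The analysis in [1] identifies a worst-case dataset whose rows lie on the positive coordinate axes. Appendix H.2 there suggests that the worst case keeps this form when $r>1/\varepsilon$. It need not.

Take $T=0.9$, twelve unit clauses, $k=11$, and the thirteen rows $2e_1,\dots,2e_{12},(1,\dots,1)$. Any eleven rows are exactly the rows accepted by some $\Theta$. Since $11/13<T$, we get $\mathrm{fail}_D(1)=1$. In contrast, any thirteen rows on the twelve positive axes include two rows $x\le y$. A threshold accepting a sample that contains $y$ but not $x$ has true recall at least $12/13>T$, so $\mathrm{fail}_D(1)<1$.

We therefore compare $D$ with a *larger* population, in which every unit clause has rows of its own. Wide clauses pose a second challenge. Already two predicates can reject an arbitrary interval of a line, so they have many more ways to avoid the sample.

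**Roadmap.** Sec. 4 presents the guarantees, Sec. 5 the lower bounds, and Sec. 6 the algorithm. Proofs are in the appendix.

## 4 Setting the Thresholds

### 4.1 Conjunctions

**Theorem 4.1.** *Let the scaffold be a conjunction of $r$ predicates. For every dataset $D$, every $k\le n$, every $T\in(0,1)$ and every $\beta\in(0,1]$,*
$$\mathrm{fail}_D(T+\beta\varepsilon)\le 2\,Q_r\big(\mu h(\beta)\big).$$

Thus, if $\mu\ge g_r$, the target $T+\varepsilon\psi(g_r/\mu)$ is valid, and its margin is at most $\sqrt{2\varepsilon g_r/k}$. The proof separates the clauses by a swapping argument adapted from [1], and then controls each clause with one martingale.

**Example.** Let $T=0.9$, $\delta=0.1$, $k=2000$ and $r=20$, twice the number of clauses allowed in [1]. Then $g_{20}<27.9<200\,h(0.48)$, so $T'=0.948$ is valid.

### 4.2 Extension to Disjunctions

**Theorem 4.2.** *Let the scaffold have at least one wide clause. For every dataset $D$, every $k\le n$, all $T,\alpha\in(0,1)$ and every $\beta\in(0,1]$,*
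$$\mathrm{fail}_D(T+\beta\varepsilon)\le 2\,Q_{u+1}\Big(\frac{1-\alpha}{1+\alpha}\,\mu h(\beta)-H_\alpha\Big),\qquad H_\alpha=K+W\Big(8+2\ln\frac1\alpha\Big).$$

The proof approximates each rejected set from the inside by a chain of random subsets with short descriptions. The coefficient $\lfloor w_i/2\rfloor$ in $K$ comes from the Upper Bound Theorem for polytopes.

## 5 The Minimum Adjusted Target

We next show that these guarantees are tight.

**Theorem 5.1.** *Fix $\delta\in(0,1)$.*

*(a) Along any sequence of scaffolds, targets and sample sizes with $T\to1$ and $\mathcal C\to\infty$,*
$$T^*-T=(1+o(1))\,\varepsilon\,\psi(\mathcal C/\mu).$$
*In particular, $T^*-T=(1+o(1))\sqrt{2\varepsilon\mathcal C/k}$ if also $\mu/\mathcal C\to\infty$.*

*(b) There are absolute constants $c,c'>0$ and a number $C_0(\delta)$ such that, whenever $T\ge1/2$ and $\mu\ge\mathcal C\ge C_0(\delta)$,*
$$c\sqrt{\varepsilon\mathcal C/k}\le T^*-T\le c'\sqrt{\varepsilon\mathcal C/k}.$$

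The upper bounds are those of Sec. 4. If some clause is wide, $\mathcal C\to\infty$ already follows from $T\to1$.

The theorem gives the price of untying thresholds. For large $r$ and $k$ at high recall, adding a second free threshold to every clause multiplies the margin by $\sqrt{\ln(r/\varepsilon)}$. Adding a third costs nothing more to leading order.

For conjunctions, the constant $\sqrt2$ is nearly exact at a fixed practical target as well. Let $\mathsf B$ be standard Brownian motion, and define
$$b(\lambda)=\mathbb E\max_{0\le x\le1}(\mathsf B(x)-\lambda x),\qquad a_T=\min_{\lambda\in\mathbb R}\{\lambda\varepsilon+b(\lambda)\}.$$

**Proposition 5.2.** *Fix $T$ and $\delta$. For conjunctions of $r$ predicates,*
$$a_T\le\liminf_{r\to\infty}\liminf_{k\to\infty}\sqrt{k/r}\,(T^*-T)\le\limsup_{r\to\infty}\limsup_{k\to\infty}\sqrt{k/r}\,(T^*-T)\le\sqrt{2\varepsilon}.$$

The law of the maximum of Brownian motion with drift gives $b(\lambda)=\frac1{2\lambda}+\varphi(\lambda)-(\lambda+\frac1\lambda)\bar\Phi(\lambda)$, where $\varphi$ and $\bar\Phi$ are the normal density and tail. At $T=0.9$ the minimizer is $\lambda\approx2.177$, so $a_T\approx0.4458$, against $\sqrt{2\varepsilon}\approx0.4472$.

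## 6 Final Algorithm and Extensions

**Final Algorithm.** The following routine replaces `adj-target` in FDJ.

> **Algorithm 1.** `adj-target`$(k,\text{scaffold},T,\delta)$
> 1. If all clauses are unit clauses, set $g\leftarrow g_r$.
> 2. Otherwise, set $g\leftarrow\min_{0<\alpha<1}\frac{1+\alpha}{1-\alpha}(g_{u+1}+H_\alpha)$.
> 3. If $g\le\mu$, return $T+\varepsilon\psi(g/\mu)$. Otherwise, prune no pairs.

**Corollary 6.1.** *With Algorithm 1, FDJ has recall at least $T$ with probability at least $1-\delta$. This holds for every scaffold and every rule for choosing among the thresholds that meet the adjusted target.*

Indeed, FDJ fixes the scaffold before drawing the sample used for thresholds. Given their number $k$, the sampled matches are a uniform $k$-subset of $D$, so Thms. 4.1 and 4.2 apply.

**Small Samples.** The term $8W$ in $H_\alpha$ is significant when $k$ is small. One can then tie the thresholds of each clause. As observed in [1, Appx. D], a tied clause is a single predicate on the minimum of its distances, so Thm. 4.1 applies. Where the conditions of [1] hold, its simulated target can be lower than our formula and remains an option.

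## 7 Related Work

We discuss guarantees for model cascades, general deviation bounds, and the origins of our techniques.

**Model Cascades.** SUPG [2] and BARGAIN [3] calibrate thresholds on a single proxy score. CascadeFilter [4] and ACTIS [5] test grids of threshold pairs. Learn then Test [7] and the audits of Anthony and Salehzadeh Nobari [6] certify candidates specified before the labels are seen. Restricting the candidates in this way can avoid the dependence on $\mathcal C$. Our lower bounds concern the guarantee of [1], which covers all thresholds at once.

**Uniform Deviation Bounds.** For conjunctions, relative VC bounds [8] put a factor $\ln(1/\varepsilon)$ under the square root, and localization [9] reduces it to $\ln\min(r,1/\varepsilon)$. The rare-event bound of [10] has order $\sqrt{r\min(1,r\varepsilon)/k}$. The sampling-and-discarding bound [11] multiplies a binomial tail by $\binom{s+r-1}{s}$ when $s$ samples are rejected. This factor has been removed for structured discarding rules [12, 13], which do not permit a free search over thresholds. Thm. 4.1 avoids these losses and has the sharp constant at high recall.

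**Techniques.** The swap in Lemma B.2 is the incremental swap of [1]. We apply it to added rows and in the presence of arbitrary other clauses. Lemma B.4 is a Clarkson–Shor argument [14], using the standard exponential map from orthants to halfspaces. Lemma B.3 combines it with the closure algorithm [16], in the spirit of shallow packings [17]. Chaining with code lengths and random approximations follows [18, 19].

## 8 Conclusion

We extended the recall guarantee of FDJ to any number of clauses and to independent thresholds within clauses. The resulting targets are explicit, do not depend on the number of matches, and have the optimal leading constant at high recall. The exact constant at a fixed recall target remains open.

## A Overview

Appx. B proves the guarantees of Sec. 4, and Appx. C proves the results of Sec. 5. Each theorem is first derived from lemmas, whose proofs follow it.

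## B Proofs of the Guarantees

**Notation.** Sort the rows by each column in decreasing order, breaking ties arbitrarily. The rows violating a predicate form a prefix of its order. An *orthant* of a clause is an intersection of prefixes, one for each of its columns.

Let $\mathcal U$ consist of all unions of one orthant per clause. Every rejected set belongs to $\mathcal U$. Define $\mathcal V$ likewise from the wide clauses alone, with $\mathcal V=\{\emptyset\}$ if there are none. Put
$$m=\lfloor n\varepsilon\rfloor+1,\qquad p=k/n,\qquad s=(1-\beta)\mu,\qquad \mathcal V_m=\{V\in\mathcal V:|V|\le m\}.$$

Every row, including rows added later, receives an independent Bernoulli$(p)$ *mark* $\xi_x$. Write $\xi(A)=\sum_{x\in A}\xi_x$ and
$$Y(\mathcal F)=\min\{\xi(A):A\in\mathcal F,\ |A|=m\},$$
with $\min\emptyset=\infty$. We assume $\beta<1$. The case $\beta=1$ follows by a limit, because $\mathrm{fail}_D$ is nonincreasing.

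### B.1 Proof of Theorem 4.1

The first two lemmas are used for every scaffold.

**Lemma B.1.** $\mathrm{fail}_D(T+\beta\varepsilon)\le2\,\mathbb P(Y(\mathcal U)\le s)$.

**Lemma B.2.** *Let $\mathcal G$ be a family of subsets of a finite set, and let $A_t$ be the prefixes of a list of distinct elements of that set. Let $B_t$ be the prefixes of a list of $m$ new elements. Then*
$$\mathbb P\big(Y(\{V\cup A_t\}_{V\in\mathcal G,\,t})\le s\big)\le\mathbb P\big(Y(\{V\cup B_t\}_{V\in\mathcal G,\,t})\le s\big).$$

Apply Lemma B.2 to each unit clause in turn. This replaces $\mathcal U$ by the family of disjoint unions $V\cup B^1_{t_1}\cup\dots\cup B^u_{t_u}$, where $V\in\mathcal V$ and each list $B^j$ consists of its own new rows. Define
$$L(A)=\beta p|A|+\xi(A)\ln(1-\beta),\qquad Z_0=\max_{V\in\mathcal V_m}L(V),\qquad Z_j=\max_tL(B^j_t).$$

Since $pm\ge\mu$, any set with $|A|=m$ and $\xi(A)\le s$ satisfies $L(A)\ge\bar h$, where $\bar h=pm\,h(\beta)\ge\mu h(\beta)$. As $L$ is additive,
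$$\mathrm{fail}_D(T+\beta\varepsilon)\le2\,\mathbb P(Z_0+Z_1+\dots+Z_u\ge\bar h).\tag{2}$$

The variables $Z_0,\dots,Z_u$ are independent. Also $\mathbb Ee^{L(\{x\})}=e^{\beta p}(1-\beta p)\le1$, so $e^{L(B^j_t)}$ is a nonnegative supermartingale starting at $1$. Ville's inequality gives $\mathbb P(Z_j\ge z)\le e^{-z}$ for $j\ge1$. That is, $Z_j$ is stochastically dominated by $\mathrm{Exp}(1)$.

For a conjunction, $Z_0=0$ and $u=r$, so (2) proves the theorem. ∎

**Proof of Lemma B.1.** On failure, some $U\in\mathcal U$ has $|U|\ge m$ and $|U\cap S|\le s$. Shortening one prefix by one row removes at most that row from $U$, so we may assume $|U|=m$.

Let $f(j)$ be the probability that such a $U$ exists for a uniform sample of size $j$, with $m$ and $s$ held fixed. Nesting the samples shows that $f$ is nonincreasing. Given $\xi(D)$, the marked rows form a uniform sample of that size. Hence
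$$\mathbb P(Y(\mathcal U)\le s)=\mathbb Ef(\xi(D))\ge f(k)\,\mathbb P(\xi(D)\le k)\ge f(k)/2.$$
The last step holds because an integer mean of a binomial distribution is a median [21]. ∎

**Proof of Lemma B.2.** Append the new elements to the list, which only enlarges the family. Then move them to the front by adjacent swaps, each exchanging an old element $a$ with the new element $b$ just after it. At the end, sets of size $m$ can use only the prefixes $B_t$. It therefore suffices to show that one swap does not decrease the probability.

Let $C$ be the prefix preceding $a$. Split the family before the swap into two types.

- Type 1 consists of the sets $V\cup C\cup\{a\}$ with $a\notin V$. Replacing $a$ by $b$ turns each into a member of the family after the swap.
- Type 2 consists of all other sets. Each still belongs to the family after the swap.

Let $Y_1,Y_2$ be the values of $Y$ on the two types. Let $Y=\min(Y_1,Y_2)$ and $Y'$ be the values before and after the swap.

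Take a marking $\xi$ with $\xi_a\le\xi_b$, and let $\tilde\xi$ be the equally likely marking with these two marks exchanged. Before the swap, every set containing $b$ contains $a$, so $Y_i(\xi)\le Y_i(\tilde\xi)$ for $i=1,2$. Moreover,
$$Y'(\xi)\le\min\{Y_1(\tilde\xi),Y_2(\xi)\},\qquad Y'(\tilde\xi)\le\min\{Y_1(\xi),Y_2(\tilde\xi)\}.$$
If $Y(\tilde\xi)\le s$, both right-hand sides are at most $s$. If only $Y(\xi)\le s$, at least one of them is. Summing over the pairs $\{\xi,\tilde\xi\}$ proves the claim. ∎

### B.2 Proof of Theorem 4.2

We bound $Z_0$ using random inner approximations. Write $I(\eta)=K+W(5+\ln(1/\eta))$.

**Lemma B.3.** *For each $\eta\in(0,1]$ there is a random pair of maps $f:\mathcal V_m\to\mathcal V_m$ and $\ell:\mathcal V_m\to[0,\infty]$ such that always $f(V)\subseteq V$ and $\sum_Ve^{-\ell(V)}\le1$. For every fixed $V$,*
$$\mathbb E|V\setminus f(V)|\le\eta m,\qquad\mathbb E\,\ell(f(V))\le I(\eta).$$
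*If $\eta\le W/m$, then $f$ is the identity.*

Let $\eta_j=4^{-j}\alpha^2/16$, and choose $j^*$ with $\eta_{j^*}\le W/m$. For $0\le j\le j^*$, draw pairs $(f_j,\ell_j)$ for $\eta_j$, independently of each other and of the marks. Let $V_{j^*+1}$ attain $Z_0$, and put $V_j=f_j(V_{j+1})$. Then $V_{j^*}=V_{j^*+1}$, so
$$Z_0=L(V_0)+\sum_{0\le j<j^*}L(V_{j+1}\setminus V_j).$$

Fix $z$ such that $\mathbb P(Z_0\ge z)=e^{-y}>0$, and let $\mathbb E'$ denote expectation conditional on this event. By Jensen's inequality,
$$\mathbb Ee^F\le1\quad\text{implies}\quad\mathbb E'F\le\ln\mathbb E'e^F\le y.\tag{3}$$
Under this conditioning, $(f_j,\ell_j)$ keeps its law and remains independent of $V_{j+1}$. Thus $\mathbb E'|V_{j+1}\setminus V_j|\le\eta_jm$ and $\mathbb E'\ell_j(V_j)\le I(\eta_j)$.

*The first term.* We have $\mathbb Ee^{L(V_0)-\ell_0(V_0)}\le\mathbb E\sum_Ve^{L(V)-\ell_0(V)}\le1$. Since $I(\eta_0)\le H_\alpha$, (3) gives $\mathbb E'L(V_0)\le H_\alpha+y$.

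*The increments.* Put $\Delta(A)=p|A|-\xi(A)$, so that $L(A)\le\beta\Delta(A)$. For fixed $A$ and $\lambda>0$,
$$\mathbb Ee^{\lambda\Delta(A)}\le e^{p|A|(e^{-\lambda}-1+\lambda)}\le e^{\lambda^2p|A|/2}.$$
Now let $A=V_{j+1}\setminus V_j$. Summing over all possible pairs of sets shows that (3) applies to
$$F=\lambda\Delta(A)-\lambda^2p|A|/2-\ell_j(V_j)-\ell_{j+1}(V_{j+1}).$$
Optimizing $\lambda$ and using $\beta^2pm\le2\bar h$, we get
$$\mathbb E'L(A)\le2\sqrt{\bar h\,\eta_j\,(2I(\eta_{j+1})+y)}.$$

Next, $I(\eta_{j+1})\le H_\alpha+(j+1)W\ln4$ and $H_\alpha\ge8W$. Hence $2I(\eta_{j+1})+y\le(j+3)(H_\alpha+y)$. By concavity, $\sum_{j\ge0}2^{-j}\sqrt{j+3}\le4$. The increments therefore contribute at most
$$2\alpha\sqrt{\bar h(H_\alpha+y)}\le\alpha(\bar h+H_\alpha+y).$$

*Combining the results.* We have shown $z\le\mathbb E'Z_0\le\alpha\bar h+(1+\alpha)(H_\alpha+y)$. So $Z_0$ is stochastically dominated by $\alpha\bar h+(1+\alpha)(H_\alpha+E)$, with $E\sim\mathrm{Exp}(1)$. The probability in (2) is then at most $Q_{u+1}\big(\frac{1-\alpha}{1+\alpha}\bar h-H_\alpha\big)$, and $\bar h\ge\mu h(\beta)$. ∎

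To prove Lemma B.3, we need a weighted count of orthants.

**Lemma B.4.** *Let a finite set $R$ carry $w\ge2$ linear orders, and let $d=\lfloor w/2\rfloor$. For $\pi\in(0,1)$, the distinct orthants $A$ of $R$ satisfy*
$$\sum_A(1-\pi)^{|A|}\le M_w(|R|):=2\Big(\frac2\pi\Big)^w\Big(\frac{e(w+\pi|R|)}d\Big)^d.$$

**Proof of Lemma B.3.** Let $\rho=\min\{1,W/(\eta m)\}$ and $\pi=\eta/(1+\eta)$. Draw independent sets $R_1,\dots,R_q$, each containing every row independently with probability $\rho$.

*The map.* For each $V\in\mathcal V_m$, fix a representation $V=O_1\cup\dots\cup O_q$ by orthants. Starting from $V'_0=\emptyset$, define
$$\Omega_i=O_i\setminus V'_{i-1},\qquad A_i=\Omega_i\cap R_i,\qquad V'_i=V'_{i-1}\cup O'_i,$$
where $O'_i\subseteq O_i$ is the smallest orthant of clause $i$ containing $A_i$. Set $f(V)=V'_q$.

The set $\Omega_i$ is independent of $R_i$. Each row of $\Omega_i\setminus O'_i$ comes after all of $A_i$ in one of the $w_i$ orders. Scanning $\Omega_i$ backwards until a row of $R_i$ appears shows that each order contributes at most $(1-\rho)/\rho$ such rows in expectation. Hence
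$$\mathbb E|V\setminus f(V)|\le\sum_i\mathbb E|\Omega_i\setminus O'_i|\le W(1-\rho)/\rho\le\eta m,$$
and $f(V)=V$ when $\rho=1$. Since $|\Omega_i|=|V'_i\setminus V'_{i-1}|+|\Omega_i\setminus O'_i|$, we also have
$$\sum_i\mathbb E|A_i|=\rho\sum_i\mathbb E|\Omega_i|\le\rho m+W\le2W/\eta.\tag{4}$$

*The code.* Fix $R_1,\dots,R_q$. Then $A_1,\dots,A_{i-1}$ determine $V'_{i-1}$, and $A_i$ is an orthant of $R_i\setminus V'_{i-1}$. Give each sequence $(A_1,\dots,A_q)$ that arises the weight
$$\prod_i\frac{(1-\pi)^{|A_i|}}{M_{w_i}(|R_i|)}.$$
Applying Lemma B.4 for $i=q,\dots,1$ shows that the weights sum to at most one. Let $e^{-\ell(V')}$ be the total weight of the sequences producing $V'$.

We have $-\ln(1-\pi)\le\eta$ and $w_i+\pi\mathbb E|R_i|\le W+Wn/m\le2W/\varepsilon$. By (4) and Jensen's inequality,
$$\mathbb E\,\ell(f(V))\le2W+q\ln2+W\ln\frac4\eta+K+\sum_id_i\ln\frac{2ew_i}{d_i}.$$
The function $x\ln(2e/x)$ increases on $(0,1/2]$, so the last sum is at most $\frac W2\ln(4e)$. Finally, $q\le W/2$ and $2+\frac12\ln2+\ln4+\frac12\ln(4e)<5$. ∎

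**Proof of Lemma B.4.** Let $x_l$ be the rank of $x$ in order $l$, and put $z_x=((w+1)^{x_l})_{l\le w}$. For the orthant $A=\{x:x_l\le a_l\text{ for all }l\}$, take $y_l=(w+1)^{-a_l}/(w+\frac12)$. Then $\langle y,z_x\rangle<1$ on $A$, and $\langle y,z_x\rangle>1$ off $A$. Perturb the $z_x$, preserving these inequalities, so that no point lies on more than $w$ of the hyperplanes $\langle y,z_x\rangle=1$ and $y_l=0$.

Assign to $A$ a vertex $v$ of the nonempty pointed polyhedron
$$\{y\ge0:\ \langle y,z_x\rangle\le1\text{ for }x\in A,\ \ \langle y,z_x\rangle\ge1\text{ for }x\notin A\}.$$
The vertex determines $A$ except on its at most $w$ tight elements. So each vertex is assigned at most $2^w$ times.

Form $R'$ by keeping each element of $R$ independently with probability $\pi$. With probability at least $\pi^w(1-\pi)^{|A|}$, all tight elements of $v$ are kept and no other element of $A$ is. In that case, $v$ is a vertex of
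$$\mathcal P=\{y\ge0:\langle y,z_x\rangle\ge1\text{ for all }x\in R'\}.$$

Let $N=|R'|+w$. Truncating $\mathcal P$ with one distant halfspace gives a $w$-polytope with at most $N+1$ facets. By the Upper Bound Theorem [15], it has at most
$$\binom{N+1-\lceil w/2\rceil}{d}+\binom{N-d}{\lceil w/2\rceil-1}\le2\binom Nd$$
vertices. Therefore $\sum_A\pi^w(1-\pi)^{|A|}\le2^{w+1}\,\mathbb E\binom Nd$. For any $t>0$,
$$\mathbb E\binom Nd\le t^{-d}\,\mathbb E(1+t)^N\le t^{-d}e^{t(w+\pi|R|)}.$$
Taking $t=d/(w+\pi|R|)$ finishes the proof. ∎

## C Proofs of Optimality

**Notation.** A *design of mass $t$* is a distribution on rows together with a set of threshold vectors. The vectors have entries in $[0,1]$, and each rejects probability exactly $t$. For $k$ independent rows, the *gain* is $kt$ minus the smallest number of rows rejected by one of these vectors. Let $G(k)$ be the expected gain. Let $\tilde G(k)$ be the expectation of the same quantity when the number of rows is Poisson with mean $k$.

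### C.1 Proof of Theorem 5.1

**Lemma C.1.** *Every design has the following properties.*

*(i) $G(k)/k$ is nonincreasing, and $\tilde G(k)\le(1+k^{-1/2})G(k)$.*

*(ii) The gain has variance at most $kt$.*

*(iii) If $t=\varepsilon$ and the gain is at least $x$ with probability greater than $\delta$, then $T^*\ge T+x/k$.*

**Lemma C.2.** *As $T\to1$ and $\mathcal C\to\infty$, there are designs of mass $\varepsilon$ with $G(k)\ge(1-o(1))\,\mu\psi(\mathcal C/\mu)$.*

*Upper bounds.* Thms. 4.1 and 4.2 give $T^*-T\le\varepsilon\psi(g/\mu)$, with $g$ as in Algorithm 1. In (a), take $\alpha=1/\ln(1/\varepsilon)$. By (1) and $W\le3K/\ln(1/\varepsilon)$, we get $g\le(1+o(1))\mathcal C$, and concavity of $\psi$ gives the claim. In (b), taking $\alpha=1/2$ gives $g=O(\mathcal C)$, and we use $\psi(x)\le\sqrt{2x}$.

*Lower bound in (a).* Use the designs of Lemma C.2. If $\mu\ge\mathcal C$, then $\mu\psi(\mathcal C/\mu)\ge\sqrt{\mu\mathcal C}$, while the gain has standard deviation at most $\sqrt\mu$. If $\mu<\mathcal C$, the gain is at most $\mu$ and has mean $(1-o(1))\mu$. By Chebyshev's and Markov's inequality respectively, the gain is at least $(1-o(1))\mu\psi(\mathcal C/\mu)$ with probability tending to one. Now apply Lemma C.1(iii).

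*Lower bound in (b).* Lemma C.2 gives absolute constants $\varepsilon_0,C_1$ such that $G(k)\ge\frac12\mu\psi(\mathcal C/\mu)$ is achievable whenever $\varepsilon\le\varepsilon_0$ and $\mathcal C\ge C_1$.

For $\varepsilon\in(\varepsilon_0,1/2]$, start from the design for $\varepsilon_0$, where the complexity is no smaller. Replace each row by $(2,\dots,2)$ with probability $1-T/(1-\varepsilon_0)$. Such a row is always rejected. For thresholds chosen before the replacement, the true recall and the expected observed recall are both multiplied by $T/(1-\varepsilon_0)\ge1/2$.

In either case we obtain a design of mass $\varepsilon$ with $G(k)\ge\frac{\varepsilon_0}2\sqrt{\mu\mathcal C}$. For $\mathcal C\ge C_0(\delta)$, Chebyshev's inequality and Lemma C.1(ii)–(iii) finish the proof. ∎

**Proof of Lemma C.1.** (i) Choosing thresholds from the first $k$ rows shows $G(k+1)\ge G(k)\ge 0$. Averaging over the row left out shows $G(k+1)/(k+1)\le G(k)/k$. For $N\sim\mathrm{Poisson}(k)$, it follows that
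$$\tilde G(k)=\mathbb EG(N)\le G(k)\,\mathbb E\max(1,N/k)\le(1+k^{-1/2})G(k).$$

(ii) Resampling one row lowers the gain by at most one. It does so only if the previously optimal thresholds reject the new row, which has probability $t$. The Efron–Stein inequality gives the claim.

(iii) Mix in a small atom at $(2,\dots,2)$. The thresholds of the design now have a common true recall strictly below $T$. One of them still has observed recall at least $T+x/k$ with probability greater than $\delta$.

Let $D$ consist of $n$ independent rows from this mixture. A uniform $k$-subset of $D$ is then an independent sample from it. The accepted sets form a VC class, so $\mathfrak R_D$ converges uniformly to the population recall as $n\to\infty$. For large $n$, the average of $\mathrm{fail}_D(T+x/k)$ therefore exceeds $\delta$, and so does its value for some $D$. ∎

**Proof of Lemma C.2.** We may assume $\mu\ge\mathcal C$, and hence $k\to\infty$. Otherwise, use the design for the larger sample size $\lceil\mathcal C/\varepsilon\rceil$ and the monotonicity of $G(k)/k$.

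Each wide clause forms a *block* of weight $c_i=d_i\Lambda_i$, where $\Lambda_i=\ln\frac W{\varepsilon w_i}\ge\ln\frac1\varepsilon$. If $u\ge\sqrt{\mathcal C}$, the unit clauses together form block $0$, of weight $c_0=u$. Otherwise we let them reject nothing. The total weight is $\mathcal C'=(1-o(1))\mathcal C$.

Fix $\gamma\in(0,1/2)$. Define $\beta\in(0,1)$ and the block masses $t_i$ by
$$k\ln(1/T)\,h(\beta)=(1-\gamma)\mathcal C',\qquad1-t_i=T^{c_i/\mathcal C'}.$$
Write $h=h(\beta)$. Uniformly over blocks, $t_i\le\varepsilon$ and
$$(1-\gamma-o(1))\,c_i\le kt_ih\le(1-\gamma)\,c_i.\tag{5}$$
We will also use the logarithmic mean inequality in the form
$$(1-\beta)\ln^2(1-\beta)\le\beta^2\le2h.\tag{6}$$
For each block we construct a design of mass $t_i$ such that, uniformly in $i$,
$$\tilde G(k)\ge(1-o(1))\,\beta kt_i.\tag{7}$$

*Case 1: a wide clause.* Draw a *segment* $j\in\{1,\dots,d_i\}$ and a position $x\in(0,1)$ uniformly. Set coordinates $2j-1$ and $2j$ to $x$ and $1-x$, and set the other coordinates of the clause to $2$. Thresholds can then reject any one open interval in each segment.

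Each segment contains $M=\lfloor1/t_i\rfloor$ disjoint intervals of length $t_i$. Under Poisson sampling, their counts are independent copies of $N\sim\mathrm{Poisson}(\lambda)$, with $\lambda=kt_i/d_i$. We reject an interval with the smallest count in each segment.

Let $\omega=\mathbb P(N\le(1-\beta)\lambda)$. Under the tilted law $\mathrm{Poisson}((1-\beta)\lambda)$ this event has probability at least $1/e$, since any Poisson variable is at most its mean with at least that probability [22]. Under the same law, the log-likelihood ratio $\beta\lambda+N\ln(1-\beta)$ has mean $\lambda h$ and, by (6), variance at most $2\lambda h$. Chebyshev's inequality gives
$$\omega\ge(1/e-1/4)\exp\big(-\lambda h-\sqrt{8\lambda h}\big).$$

By (5), eventually $1\le\lambda h\le(1-\gamma)\Lambda_i$. Eventually also $\mathcal C'\ge K\ge W$, so
$$t_i\le2\varepsilon d_i\Lambda_i/W\le\Lambda_ie^{-\Lambda_i}.$$
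Thus $\omega(M-1)\to\infty$ uniformly in $i$. Integrating the tail of the smallest count shows that its expected excess over $(1-\beta)\lambda$ is at most
$$(1-\omega)^{M-1}\,\mathbb E\big(N-(1-\beta)\lambda\big)_+\le o(1)\,(\beta\lambda+\sqrt\lambda)=o(\beta\lambda).$$
The last step uses $\beta^2\lambda\ge\lambda h\ge1$. Summing over segments gives (7).

*Case 2: the unit clauses.* A row on *axis* $j$ has coordinate $j$ uniform in $(0,1)$ and the other coordinates of the block equal to zero. Put $J=kt_0h$ and $v=\lfloor J-J^{2/3}\rfloor$. By (5), $J\to\infty$ and $v<u$. Give mass $1/(2v)$ to each of $v$ working axes, and mass $1/2$ to one spare axis.

Measure length along an axis from its outer end, in units of expected sample count. The sample on a working axis is then a unit-rate Poisson process $N(x)$, which we extend independently to $[0,\infty)$. The axis has length $k/(2v)\ge1/(2t_0h)$. We must reject initial pieces of the axes with total length $kt_0=J/h$.

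The Lévy process $X(x)=\beta x+N(x)\ln(1-\beta)$ has no positive jumps and drifts to $-\infty$. Its Laplace exponent is $\kappa(z)=\beta z+(1-\beta)^z-1$. We have $\kappa(1)=0$, $\kappa'(1)=h$ and, by (6), $\kappa''(1)\le2h$.

Let $\tau$ be the time with $X(\tau-)=\sup X$. The Wiener–Hopf factorization for such processes [23, Ch. VII] states that $\sup X\sim\mathrm{Exp}(1)$ and $\mathbb Ee^{-\nu\tau}=1/\kappa^{-1}(\nu)$ for $\nu\ge0$, where the inverse takes values in $[1,\infty)$. Differentiating gives
$$\mathbb E\tau=1/h,\qquad\mathbb E\tau^2=2/h^2+\kappa''(1)/h^3\le4/h^2.$$
With $\sigma=-\ln(1-\beta)\ge\beta$, rejecting $[0,\tau)$ gains
$$\Delta=\tau-N(\tau-)=(1-\beta/\sigma)\,\tau+(\sup X)/\sigma.$$
Hence $\mathbb E\Delta=\beta/h$ and, by the triangle inequality, $\|\Delta\|_2\le2\beta/h$.

On each working axis $j$, reject $[0,\tau_j)$, unless $\tau_j$ exceeds the length of the axis or $\sum_l\tau_l>J/h$. In those cases reject nothing on that axis. By Markov's and Chebyshev's inequalities, the exception has probability at most $2t_0+4J^{-1/3}=o(1)$. By Cauchy–Schwarz, each working axis gains $(1-o(1))\beta/h$ in expectation.

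Make up the remaining length on the spare axis. This length is independent of the sample there, so its expected gain is zero. The total is $(1-o(1))v\beta/h$, which gives (7).

*Combining the results.* Take the product of the block designs. Its thresholds have true recall $\prod_i(1-t_i)=T$. In each block, choose optimal thresholds using that block's coordinates of all $k$ rows, symmetrically in the rows.

By (7) and Lemma C.1(i), block $i$ rejects the first row with probability at most $(1-\beta')t_i$, for some $\beta'=(1-o(1))\beta$. These events are independent across blocks. The expected observed recall is therefore at least
$$\prod_i\big(1-(1-\beta')t_i\big)\ge\prod_i(1-t_i)^{1-\beta'}=T^{1-\beta'}\ge T+T\beta'\varepsilon.$$
So $G(k)\ge(1-o(1))\beta\mu$. Concavity of $\psi$ gives $\beta\ge(1-\gamma-o(1))\psi(\mathcal C/\mu)$. Since $\gamma$ was arbitrary, the lemma follows. ∎

### C.2 Proof of Proposition 5.2

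The upper bound follows from Thm. 4.1 and (1).

For the lower bound, give mass $1/r$ to each of $r$ axes. Allow all thresholds that reject fractions $x_j\in[0,1]$ of the axes with $\sum_jx_j=\varepsilon r$. By Donsker's theorem, as $k\to\infty$ the gain divided by $\sqrt{k/r}$ converges in law to
$$\max_x\sum_j\mathsf B_j(x_j)-\varepsilon\sum_j\mathsf B_j(1),$$
where the $\mathsf B_j$ are independent Brownian motions. The second term is $O(\sqrt r)$ in probability.

The maximizer $x(\lambda)$ of $\mathsf B(x)-\lambda x$ is almost surely unique, so $b'(\lambda)=-\mathbb Ex(\lambda)$. This derivative increases from $-1$ to $0$. At the $\lambda$ attaining $a_T$, we therefore have $\mathbb Ex(\lambda)=\varepsilon$ and $\mathbb E\,\mathsf B(x(\lambda))=a_T$.

Use these maximizers on all but $\lceil r^{2/3}\rceil$ axes. On the remaining axes, use the common value that makes the sum equal to $\varepsilon r$. This value is $\varepsilon+O(r^{-1/6})$ in probability, so it is feasible with probability tending to one. It is independent of the Brownian motions on those axes, which therefore contribute $o(r)$ in probability.

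By the law of large numbers, the maximum is at least $(a_T-o(1))r$ with probability tending to one. Lemma C.1(iii) completes the proof. ∎
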